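# Stackelberg Defense of Undirected Second Order Networks: An Approximate Kernel of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\mathcal H_2$ attacker-defender game of Pirani, Taylor and Sinopoli for double integrators that exchange relative positions and velocities over a connected, undirected, weighted graph. The defender commits to $b$ nodes that receive self-feedback, and the attacker then selects $f$ nodes. Strategies are pure. We give a randomized polynomial-time algorithm that reduces any such network to one with $(bf/\varepsilon)^{O(1)}$ nodes, whose Stackelberg equilibria are within a factor $1+\varepsilon$ of optimal for both players in the original network. The game can therefore be solved to this accuracy in time $(bf/\varepsilon)^{O(b)}$ times a fixed polynomial in the input length. For $b=f$, the exponent cannot be lowered to $o(f)$ under the randomized Exponential Time Hypothesis. The proof rests on two structural results: a maximum principle for the diagonal of the inverse grounded Laplacian, and a packing bound for random spanning forests.

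## I. Introduction

### A. Motivation

A defender who can install feedback at only a few nodes of a large network must anticipate where a strategic attacker will strike. With a single defense node, the answer is a centrality measure [1]. With several, the defense nodes act in parallel, and the value of each depends on where the others are. Direct solution examines all $\binom nb$ placements in a network of $n$ nodes.

This paper asks how much of the network matters to the two players. For relative position and velocity feedback on undirected graphs, a number of nodes polynomial in the budgets and the inverse accuracy is enough, and these nodes can be found without solving the game.

### B. Related Work

The game was introduced in [1]. For the control law considered here, that paper shows that a single defender should occupy the effective center of the graph. For several attackers and defenders, it writes the equilibrium as a min-max problem over effective resistances and observes that this problem is expensive to solve.

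When every node is attacked, the defender faces the leader selection problem [2]. Greedy guarantees for it follow from supermodularity [3], and an approximation scheme is known for bounded treewidth [4]. The closest recent work is by Yalamanchili and Bhaskara [5]. They minimize the largest resistance to a grounded set that contains one prescribed node, and lose a factor $O(\eta^{-2})$ while enlarging the budget by a factor $1+\eta$. Our result keeps the exact budget and reaches any accuracy, in time exponential in the budget.

In metric clustering, a point is served only by its nearest center. Parameterized approximation schemes for that problem are known in structured metrics [6], [7]. Bourneuf and Pilipczuk [7] also find small sets containing a nearly worst-served point for every choice of centers. They require an excluded minor, their exponent grows with $1/\varepsilon$, and they note that such sets do not exist in general metrics. Our reduction applies to all undirected graphs, covers both players, and has an absolute exponent. It is in the spirit of lossy kernelization [8]. We know of no earlier reduction of this kind for the game.

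Several tools are borrowed. We use Chen's theorem on inverse M-matrices [9] and Fomin's identity [10]. The idea of taking the third moment of an escape probability comes from Lawler's work on loop-erased walks [11]. Local search on a determinant is standard in experimental design [12] and also appears in [5]. The peeling argument follows [13].

### C. Contributions

For the pure-strategy game on connected undirected weighted graphs, we prove the following.

- When feedback gains are redistributed, the largest increase in resistance to ground, if there is one, occurs at a node whose gain was lowered (Theorem 1). Consequently, one list of $O(bf/\varepsilon^2)$ nodes contains a nearly best attack against every defense, for every gain (Theorem 2).
- The nodes fall into few groups that almost always stay together in a random spanning forest. The number of groups depends only on the accuracy and on the product of the total gain and the largest resistance to ground (Theorem 3). This yields polynomially many candidate defense nodes (Theorem 4).
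- Up to a factor $1+\varepsilon$, the game reduces in randomized polynomial time to the same game on $(bf/\varepsilon)^{O(1)}$ nodes (Theorem 5, the main result).
- For $b=f$, the resulting exponent of $1/\varepsilon$ in the running time is optimal up to a constant factor, assuming the randomized Exponential Time Hypothesis (Theorem 6).

The proofs are in the Appendix.

## II. Graph Theory

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $n\ge2$ nodes. Its weights $c_{uv}$ are positive on edges and zero elsewhere. Its Laplacian is $L$, with pseudoinverse $L^\dagger$. The effective resistance $R_{uv}$ is a metric on $\mathcal V$. We write $\mathbf e_v$ for a coordinate vector, $\mathbf 1_S$ for the indicator of a set $S$, and $|\cdot|$ for the Euclidean norm of a vector.

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. A *grounding* is a nonzero vector $w\ge0$ indexed by $\mathcal V$. The matrix $L+\operatorname{diag}w$ is then Stieltjes, and we put

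$$G^w=(L+\operatorname{diag}w)^{-1},\qquad r^w(v)=G^w_{vv}.$$

Note that $G^ww=\mathbf 1$. The *extended graph* joins each node $v$ to a virtual node $\ell$ by an edge of weight $w_v$. In it, $r^w(v)$ is the resistance between $v$ and $\ell$.

The Schur complement of $L$ onto $K\subseteq\mathcal V$ is the Laplacian of a connected graph $\mathcal G_K$, the *Kron reduction* [14]. If $w$ is supported in $K$, then $r^w$ takes the same values on $K$ in $\mathcal G$ and in $\mathcal G_K$.

All inputs to algorithms are rational. Polynomial time means polynomial in the input length and the inverse accuracy.

## III. System Model and Preliminaries

### A. Attack Model

The defender installs self-feedback of gain $k>0$ on a nonempty set $\mathfrak D$. Put $\bar L=L+k\operatorname{diag}\mathbf 1_{\mathfrak D}$. The attacker injects signals on a set $\mathfrak F$, whose coordinate vectors form the columns of $F$. The closed loop is

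$$\dot x=v+F\zeta_1,\qquad \dot v=-\bar Lx-\bar Lv+F\zeta_2,$$

with the velocity as output. This is the second control law of [1]. We do not treat the first one.

The observability Gramian is $\frac12\operatorname{diag}(I,\bar L^{-1})$, as substitution in the Lyapunov equation shows. Hence, as in [1], the squared $\mathcal H_2$ norm equals $\frac12|\mathfrak F|+\frac12P(\mathfrak F,\mathfrak D)$, where

$$P(\mathfrak F,\mathfrak D)=\sum_{u\in\mathfrak F}r_{\mathfrak D}(u),\qquad r_{\mathfrak D}(u)=(\bar L^{-1})_{uu}.$$

A relative error bound for $P$ implies the same bound for the squared norm. By Thomson's principle,

$$r_{\mathfrak D}(u)=\min_\mu\Big\{(\mathbf e_u-\mu)^{\mathsf T}L^\dagger(\mathbf e_u-\mu)+\frac{|\mu|^2}{k}\Big\}.\tag{1}$$

Here $\mu$ ranges over probability vectors on $\mathfrak D$. It records the currents that flow into $\ell$.

### B. Attacker-Defender Game

**Definition 1.** Fix $1\le b,f\le n$. A *defense* is a set of $b$ nodes and an *attack* is a set of $f$ nodes. For $A\subseteq\mathcal V$ with $|A|\ge f$, let

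$$\Phi_A(\mathfrak D)=\max_{\mathfrak F\subseteq A,\ |\mathfrak F|=f}P(\mathfrak F,\mathfrak D),\qquad \Phi=\Phi_{\mathcal V},\qquad \Phi^*=\min_{|\mathfrak D|=b}\Phi(\mathfrak D).$$

A pair $(\mathfrak F,\mathfrak D)$ is a *Stackelberg equilibrium* if $P(\mathfrak F,\mathfrak D)=\Phi(\mathfrak D)=\Phi^*$.

The game in [1] is the case $b=f$.

## IV. Reducing the Attacker's Strategy Set

We first compare two arbitrary allocations of feedback gain.

**Theorem 1 (Maximum Principle).** *For any groundings $w,z$ and any node $v$,*

$$r^z(v)-r^w(v)\le\max\big(\{0\}\cup\{r^z(u)-r^w(u):w_u>z_u\}\big).$$

**Remark 1.** Suppose that $r^w\le\lambda$ everywhere, with equality on the support of $w$. By Theorem 1, that support contains a maximizer of $r_{\mathfrak D}$ for every defense with $\max r_{\mathfrak D}>\lambda$. A sparse approximation of such a $w$ gives the next result.

**Theorem 2.** *Let $0<\varepsilon\le1$. A deterministic polynomial-time algorithm, which is not given $k$, finds a set $A$ with $f\le|A|\le2f\lceil100b/\varepsilon^2\rceil$ such that*

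$$\Phi(\mathfrak D)\le(1+\varepsilon)\,\Phi_A(\mathfrak D)$$

*for every defense $\mathfrak D$ and every gain $k>0$.*

## V. Reducing the Defender's Strategy Set

A substitute for a defense node has to protect all nodes of $A$ at once, wherever the other defense nodes are. Random forests let us replace these many requirements by a single one.

### A. Random Spanning Forests

Fix a grounding $w$. Draw a spanning tree of the extended graph with probability proportional to the product of its weights, and delete $\ell$. Define

$$d(x,y)=\Pr[x\text{ and }y\text{ lie in different components}].$$

This is a pseudometric on $\mathcal V$.

**Theorem 3.** *Let $t=\mathbf 1^{\mathsf T}w$, and suppose that $r^w\le\sigma$ on $\mathcal V$. For $0<\zeta\le1$, any set of nodes with pairwise distances $d\ge\zeta$ has at most $2(\sigma t)^2/\zeta^3$ elements.*

Nodes that are close in $d$ influence the support of $w$ in nearly the same proportions. This remains true whatever feedback is added.

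**Proposition 1.** *Let $z\ge0$ be arbitrary, and put $\psi_x=\operatorname{diag}(w)\,G^{w+z}\mathbf e_x$. With $d$ defined from $w$ alone,*

$$\big\|(\mathbf 1^{\mathsf T}\psi_y)\psi_x-(\mathbf 1^{\mathsf T}\psi_x)\psi_y\big\|_1\le2d(x,y).$$

### B. Candidate Defense Nodes

Among such nodes, only the strength of the influence remains to be compared. This leads to the following result.

**Theorem 4.** *Let $T$ be a set of $t$ nodes, and let $\rho>0$ be such that every node is within resistance $\rho$ of some node of $T$. Let $0<\delta\le1$. With probability at least $9/10$, a randomized polynomial-time algorithm finds a set $K_0$ of $O(b^7t^{15}\delta^{-9})$ nodes with the following property. For every gain $k>0$ and every defense $\mathfrak D$ with $r_{\mathfrak D}\le\rho$ on $T$, there is a defense $\mathfrak D'\subseteq K_0$ with*

$$r_{\mathfrak D'}(a)\le r_{\mathfrak D}(a)+\delta\rho\qquad\text{for all }a\in T.$$

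## VI. Solving the Stackelberg Game

**Theorem 5 (Main Result).** *Consider any connected undirected weighted graph, gain $k>0$, budgets $b,f$, and $0<\varepsilon\le1/2$. With probability at least $9/10$, a randomized polynomial-time algorithm finds a set $K$ of $(bf/\varepsilon)^{O(1)}$ nodes such that every Stackelberg equilibrium $(\mathfrak F,\mathfrak D)$ of the game on $\mathcal G_K$ satisfies, in $\mathcal G$,*

$$\Phi(\mathfrak D)\le(1+\varepsilon)\Phi^*,\qquad \Phi(\mathfrak D)\le(1+\varepsilon)P(\mathfrak F,\mathfrak D).$$

*Such a pair can then be computed in time $(bf/\varepsilon)^{O(b)}$ times a fixed polynomial in the input length. All implied constants are absolute.*

**Remark 2 (Ideal Leaders).** By (1), $r_{\mathfrak D}$ exceeds its limit for $k\to\infty$ by at most $1/k$. If $b<n$, the limiting game has value at least $1/\max_vL_{vv}$. Applying Theorem 5 with $k=f\max_vL_{vv}/\varepsilon$ therefore gives a $(1+\varepsilon)^2$-optimal defense for that game. For $f=1$, this is the problem CVS-MAX of [5].

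**Theorem 6.** *Fix a rational gain $k>0$, and assume the randomized Exponential Time Hypothesis. There is no computable function $g$ for which a $(1+\varepsilon)$-optimal defense can always be found, with probability at least $9/10$, in time $g(f)(n/\varepsilon)^{o(f)}$. This holds for unweighted graphs with $b=f$.*

## Appendix

### A. Proof of Theorem 1

We use Chen's theorem [9]: the entrywise square of an inverse M-matrix is an inverse M-matrix. In particular, if $G^{-1}$ is Stieltjes, then so is $(G\circ G)^{-1}$.

Extend the notation $G^y,r^y$ to the convex open set $\Omega=\{y:L+\operatorname{diag}y\succ0\}$. The function $\varphi(y)=\log\det(L+\operatorname{diag}y)$ has gradient $r^y$ and Hessian $-G^y\circ G^y\prec0$.

Let $r$ be a positive vector. Then $\varphi(y)-r^{\mathsf T}y$ tends to $-\infty$ at the boundary of $\Omega$. It also does so at infinity, because $\varphi(y)\le\sum_v\log(L_{vv}+y_v)$. It therefore has a unique critical point. Hence $y\mapsto r^y$ is a diffeomorphism from $\Omega$ onto the positive orthant.

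*Step 1: if $r^y\le r^w$ on $\{u:w_u>y_u\}$, then $r^y\le r^w$ everywhere.* Put $x=r^y-r^w$. Integrating the derivative of the inverse map along the segment from $r^w$ to $r^y$ gives $w-y=Nx$. Here $N$ is an average of matrices $(G\circ G)^{-1}$, so it is Stieltjes. Let $x_+$ be the positive part of $x$. Then

$$0\ge x_+^{\mathsf T}(w-y)=x_+^{\mathsf T}Nx\ge x_+^{\mathsf T}Nx_+,$$

which forces $x_+=0$.

*Step 2: an intermediate grounding.* Let $S=\{u:w_u>z_u\}$. Choose $y$ to maximize $\varphi(y)-(r^w)^{\mathsf T}y$ subject to $y\ge z$, with $y=z$ outside $S$. The optimality conditions give $r^y\le r^w$ on $S$, with equality on $S'=\{u:y_u>z_u\}$. Since $\{u:w_u>y_u\}\subseteq S$, Step 1 gives $r^y\le r^w$ everywhere. If $S'$ is empty, then $y=z$ and we are done.

Otherwise $E=G^z-G^y$ is nonzero and positive semidefinite, and $(L+\operatorname{diag}z)E=\operatorname{diag}(y-z)G^y$. For $v\notin S'$ this gives

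$$(L_{vv}+z_v)E_{vv}=\sum_uc_{uv}E_{uv}\le\sum_uc_{uv}\sqrt{E_{uu}E_{vv}}.$$

If such a node maximizes the diagonal of $E$, then so do all its neighbors. By connectivity, the maximum is attained in $S'$. Thus, for every $v$,

$$r^z(v)-r^w(v)\le E_{vv}\le\max_{u\in S'}E_{uu}=\max_{u\in S'}\big(r^z(u)-r^w(u)\big).\qquad\blacksquare$$

### B. Proof of Theorem 2

Put $\eta=\varepsilon/10$, $N=\lceil b/\eta^2\rceil$ and $R_{\max}=\max_{u,v}R_{uv}$. For any nonempty $U\subseteq\mathcal V$, we construct $C\subseteq U$ with $|C|\le2N$ such that

$$\max_Ur^z\le(1+\varepsilon)\max_Cr^z\tag{2}$$

for every grounding $z$ supported on at most $b$ nodes. If $|U|\le N$, take $C=U$. Assume now that $|U|>N$.

*Step 1: local search at a level $\lambda>0$.* Put $q=\eta/\lambda$, and start from $w=q\mathbf e_u$ for any $u\in U$. Repeatedly apply the first applicable rule below.

1. If $w_u>0$ and $r^w(u)<(1-2\eta)\lambda$ for some $u$, subtract $q$ from $w_u$.
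2. If $\mathbf 1^{\mathsf T}w=Nq$, stop and call the level *full*.
3. If $r^w(u)>(1+2\eta)\lambda$ for some $u\in U$, add $q$ to $w_u$.
4. Stop and call the level *balanced*.

Rule 1 never removes the last unit, because $r^{q\mathbf e_u}(u)=1/q>\lambda$.

A move multiplies $\det(L+\operatorname{diag}w)$ by $1\pm qr^w(u)$. It therefore increases $\varphi(w)-\lambda\mathbf 1^{\mathsf T}w$ by at least

$$\min\{\log(1+\eta+2\eta^2)-\eta,\ \log(1-\eta+2\eta^2)+\eta\}\ge\eta^2.$$

With one unit, the determinant does not depend on where the unit is. Each further unit multiplies it by at most $2+qR_{\max}$. So there are at most $N\eta^{-2}\log(2+qR_{\max})$ moves.

At termination, the support of $w$ has at most $N$ nodes, and $r^w\ge(1-2\eta)\lambda$ on it.

*Step 2: full levels.* Put $W=\operatorname{diag}w$. The matrix $W^{1/2}(G^w-G^{w+z})W^{1/2}$ has rank at most $b$ and lies between $0$ and $I$. Since $r^z\ge r^{w+z}$, taking the trace gives

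$$\sum_uw_u\big(r^w(u)-r^z(u)\big)\le b.$$

At a full level, $\mathbf 1^{\mathsf T}w\ge b/(\eta\lambda)$, and so

$$\max_{\operatorname{supp}w}r^z\ge(1-3\eta)\lambda.\tag{3}$$

*Step 3: two adjacent levels.* The level $4R_{\max}$ is balanced. Otherwise (3) would fail for $z=\mathbf e_u/R_{\max}$, which has $r^z\le2R_{\max}$. Every level below $1/(2\max_vL_{vv})$ is full, because some $u\in U$ has $w_u=0$ and hence $r^w(u)\ge1/L_{uu}$.

Decrease the level from $4R_{\max}$ by factors of $1-\eta$. After polynomially many runs, we find a balanced level $\lambda$ such that $(1-\eta)\lambda$ is full. Let $C$ be the union of the two supports, and put $M=\max_Cr^z$. By (3), $M\ge(1-4\eta)\lambda$. Theorem 1, applied to the balanced grounding, gives for $v\in U$

$$r^z(v)\le(1+2\eta)\lambda+\max\{0,M-(1-2\eta)\lambda\}\le M+6\eta\lambda\le(1+10\eta)M.$$

This proves (2).

*Step 4: several attacked nodes.* Construct disjoint sets $C_1,\dots,C_f$, taking for $U$ each time the nodes not yet chosen. Let $A$ be their union. If the nodes run out, then $A=\mathcal V$ and there is nothing to prove.

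Suppose that an attack contains a node $v\notin A$. Some $C_j$ is disjoint from the attack. By (2), it contains a node $v'$ with $r_{\mathfrak D}(v)\le(1+\varepsilon)r_{\mathfrak D}(v')$. Replace $v$ by $v'$ and repeat. Each node is replaced at most once, which proves the theorem. $\blacksquare$

### C. Proof of Theorem 3

Write $Q=L+\operatorname{diag}w$ and $G=Q^{-1}$. For $Y\subseteq\mathcal V$, let $Q_{-Y}$ be $Q$ with the rows and columns in $Y$ deleted, and put

$$G[Y]=\det G_{YY}=\det Q_{-Y}/\det Q.$$

Let $h_Y$ vanish on $Y$ and solve $Qh_Y=w$ outside $Y$. Its entries are the probabilities that the random walk on the extended graph reaches $\ell$ before $Y$. In particular $0\le h_Y\le\mathbf 1$ and $h_\emptyset=\mathbf 1$.

For $y\notin Y$, put $g_Y(y)=(Q_{-Y}^{-1})_{yy}=G[Y\cup y]/G[Y]\le\sigma$. Block inversion gives

$$h_Y(y)=g_Y(y)\Big(w_y+\sum_uc_{yu}h_{Y\cup y}(u)\Big),\tag{4}$$

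$$w^{\mathsf T}h_Y-w^{\mathsf T}h_{Y\cup y}=h_Y(y)^2/g_Y(y).\tag{5}$$

A *path* is a sequence $\gamma=(x_0,\dots,x_j)$ of distinct nodes of $\mathcal V$, with $j\ge0$. We write $\gamma\to x_j$ and set

$$c(\gamma)=w_{x_0}c_{x_0x_1}\cdots c_{x_{j-1}x_j},\qquad p(\gamma)=c(\gamma)G[\gamma].$$

By the matrix-tree theorem, $p(\gamma)$ is the probability that the random tree joins $\ell$ to $x_j$ along $\gamma$. Hence $\sum_{\gamma\to x}p(\gamma)=1$.

Two nodes lie in different components exactly when their paths are disjoint. Therefore

$$d(x,y)=\sum_{\substack{\gamma\to x,\ \pi\to y\\ \gamma\cap\pi=\emptyset}}c(\gamma)c(\pi)G[\gamma\cup\pi]=\sum_{\gamma\to x}p(\gamma)h_\gamma(y).\tag{6}$$

The second equality uses Cramer's rule for $Q_{-Y}$, expanded over paths:

$$G[Y]\,h_Y(y)=\sum_{\pi\to y,\ \pi\cap Y=\emptyset}c(\pi)G[Y\cup\pi].\tag{7}$$

*Step 1: a third-moment inequality.* We claim that, summing over ordered pairs,

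$$\sum_{x\ne y}c_{xy}\,d(x,y)^3\le\sigma t^2.\tag{8}$$

For $\gamma\to x$, define

$$\nu(\gamma)=p(\gamma)\Big(w_x+\sum_yc_{xy}h_\gamma(y)\Big).$$

Let $\gamma y$ be the extension of $\gamma$ by a node $y\notin\gamma$. Then $p(\gamma y)=p(\gamma)c_{xy}g_\gamma(y)$, and (4) gives

$$\nu(\gamma y)=p(\gamma)c_{xy}h_\gamma(y).$$

Thus $\sum_y\nu(\gamma y)\le\nu(\gamma)$. For a one-node path, (4) gives $\nu((x))=w_x$.

Let $a_j$ be the sum of $\nu(\gamma)\,w^{\mathsf T}h_\gamma$ over paths with $j$ nodes. Then $a_1\le t^2$ and $a_n=0$. By (5),

$$a_j-a_{j+1}\ge\sum_{|\gamma|=j}\ \sum_{y\notin\gamma}\nu(\gamma y)\frac{h_\gamma(y)^2}{\sigma}.$$

Summing over $j$ yields

$$\sigma t^2\ge\sum_{x\ne y}c_{xy}\sum_{\gamma\to x}p(\gamma)h_\gamma(y)^3.$$

Jensen's inequality and (6) now give (8).

*Step 2: eliminating a node cannot decrease $d$.* Eliminate a node $u$ from $Q$. The Schur complement is the grounded Laplacian of a connected graph, with

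$$c'_{xy}=c_{xy}+\frac{c_{xu}c_{uy}}{Q_{uu}},\qquad w'_x=w_x+\frac{w_uc_{ux}}{Q_{uu}}.$$

Its inverse is the restriction of $G$, and $\mathbf 1^{\mathsf T}w'\le t$. For $Y$ avoiding $u$, the function $h_Y$ is unchanged outside $u$. Also $c'(\gamma)\ge c(\gamma)$ for every path avoiding $u$.

Fix $x,y\ne u$. Let $\sum^*$ run over disjoint pairs $\gamma\to x$, $\pi\to y$ that both avoid $u$. Applying (7) in both networks shows that the pairs in (6) with $u\notin\gamma$ contribute $\sum^*c(\gamma)c'(\pi)G[\gamma\cup\pi]$. The pairs with $u\notin\pi$ are treated symmetrically. At least one of two disjoint paths avoids $u$, so inclusion-exclusion gives

$$d(x,y)=\sum\nolimits^*\big[c(\gamma)c'(\pi)+c'(\gamma)c(\pi)-c(\gamma)c(\pi)\big]G[\gamma\cup\pi].$$

Subtracting this from formula (6) for the reduced network, we obtain

$$d'(x,y)-d(x,y)=\sum\nolimits^*\big(c'(\gamma)-c(\gamma)\big)\big(c'(\pi)-c(\pi)\big)G[\gamma\cup\pi]\ge0.$$

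*Step 3: counting.* Note that $\sigma t\ge1$, since $Gw=\mathbf 1$ and no entry of $G$ exceeds $\sigma$. Let $X$ be a set of at least two nodes with pairwise distances at least $\zeta$. Eliminate all other nodes, and use primes for the resulting network. Since $Q'_{xx}\ge1/G_{xx}\ge1/\sigma$,

$$\sum_{x\ne y}c'_{xy}=\sum_{x\in X}(Q'_{xx}-w'_x)\ge\frac{|X|}\sigma-t.$$

Step 2 and (8) give $\zeta^3(|X|/\sigma-t)\le\sigma t^2$. Hence

$$|X|\le\sigma t+(\sigma t)^2/\zeta^3\le2(\sigma t)^2/\zeta^3.\qquad\blacksquare$$

### D. Proof of Proposition 1

Put $\Gamma=G^{w+z}$. Let $q_{aa'}$ be the sum of $c(\gamma)c(\pi)\Gamma[\gamma\cup\pi]$ over disjoint paths $\gamma$ from $a$ to $x$ and $\pi$ from $a'$ to $y$. The path weights $c(\cdot)$ are still those defined by $w$. Fomin's identity [10] for two paths reads

$$\psi_x(a)\psi_y(a')-\psi_x(a')\psi_y(a)=q_{aa'}-q_{a'a}.\tag{9}$$

To verify it, take the coefficient of $s_1s_2$ in

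$$w_aw_{a'}\det\Gamma\cdot\det\big(\Gamma^{-1}-s_1\mathbf e_x\mathbf e_a^{\mathsf T}-s_2\mathbf e_y\mathbf e_{a'}^{\mathsf T}\big).$$

The matrix determinant lemma gives the left side of (9). In the expansion over permutations, the two added entries lie in different cycles or in the same cycle. These cases give $q_{aa'}$ and $-q_{a'a}$, respectively.

Since $\Gamma\preceq G^w$, every principal minor of $\Gamma$ is at most the corresponding minor of $G^w$. So (6) gives $\sum_{a,a'}q_{aa'}\le d(x,y)$. Now sum (9) over $a'$, take absolute values, and sum over $a$. $\blacksquare$

### E. Proof of Theorem 4

Multiplying $L$ and $k$ by $\rho$, we may assume that $\rho=1$. Take $w=\mathbf 1_T$ and use the notation of Appendix C. Every entry of $G$ lies in $[0,2]$, so we can take $\sigma=2$. Set

$$\theta=\frac\delta2,\qquad\alpha=\frac{\delta}{180bt},\qquad\beta=\frac{\alpha}{5t^2},\qquad\zeta=\frac{\alpha\theta}{12}.$$

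*Step 1: construction.* Sample $O(\zeta^{-2}\log n)$ independent spanning trees of the extended graph, which takes polynomial time [15]. By Hoeffding's inequality, with probability at least $9/10$ the empirical distance $\hat d$ is within $\zeta$ of $d$ for all pairs. Assume that this holds.

Choose a maximal set of centers with pairwise $\hat d>2\zeta$. Assign each node to a center with $\hat d\le2\zeta$. By Theorem 3 there are at most $8t^2/\zeta^3$ groups, each of $d$-diameter at most $6\zeta$. Split each group into $O(1/\beta)$ *classes* on which $G_{vv}$ varies by at most $\beta$.

For a nonempty set $U$, build a *layer* $C\subseteq U$ as follows. Start from $C=\emptyset$, and add a node $v\in U$ as long as one satisfies $h_C(v)>\beta$. By (5), each addition lowers $w^{\mathsf T}h_C\in[0,t]$ by at least $\beta^2/2$. Hence $|C|\le2t/\beta^2$.

From each class, remove $b$ layers in succession, stopping early if the class is exhausted. Let $K_0$ be the union of all layers. Its size is

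$$O(t^2\zeta^{-3}\cdot\beta^{-1}\cdot bt\beta^{-2})=O(b^7t^{15}\delta^{-9}).$$

*Step 2: a matrix form of the payoff.* Define $\kappa$ by $1/\kappa=1/k+\theta$, and let $\tilde r_S$ denote $r_S$ at gain $\kappa$. By (1),

$$r_S\le\tilde r_S\le r_S+\theta.\tag{10}$$

For $S\subseteq\mathcal V$, put

$$B(S)=I-\big(G^{w+\kappa\mathbf 1_S}\big)_{TT},\qquad\operatorname{cap}(S)=\mathbf 1^{\mathsf T}B(S)\mathbf 1\le t.$$

For nonempty $S$, the Woodbury identity and $Gw=\mathbf 1$ give

$$B(S)^{-1}=I+\big(G^{\kappa\mathbf 1_S}\big)_{TT},\qquad\operatorname{cap}(S)=\mathbf 1^{\mathsf T}(G_{SS}+I/\kappa)^{-1}\mathbf 1.\tag{11}$$

They also show that $(G_{SS}+I/\kappa)^{-1}\mathbf 1=\kappa\,(G^{w+\kappa\mathbf 1_S}w)_S\ge0$. Hence

$$1/\operatorname{cap}(S)=\min_\mu\big\{\mu^{\mathsf T}G\mu+|\mu|^2/\kappa\big\},\tag{12}$$

where $\mu$ ranges over probability vectors on $S$.

*Step 3: choosing a substitute.* Let $S=S_0\cup\{s\}$ be a defense with $|S_0|=b-1$ and $s\notin K_0$. The class of $s$ has $b$ disjoint layers. One of them, say $C$, avoids $S_0$. By construction $h_C(s)\le\beta$.

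Let $\mu=\mu_0+\mu_s\mathbf e_s$ attain (12), with $\mu_0$ supported on $S_0$. Put $\phi=G\mu_0$, whose entries lie in $[0,2]$. Choose $s'\in C$ to minimize $\phi$, and put $S'=S_0\cup\{s'\}$.

The vector $\phi-\phi(s')(\mathbf 1-h_C)$ is nonnegative on $C$, and its image under $Q$ is nonnegative outside $C$. Since $Q$ is Stieltjes, this vector is nonnegative everywhere. Evaluating it at $s$ gives $\phi(s')\le\phi(s)+2\beta$.

Moving the mass $\mu_s$ from $s$ to $s'$ changes the objective in (12) by

$$\mu_s^2(G_{s's'}-G_{ss})+2\mu_s\big(\phi(s')-\phi(s)\big)\le5\beta.$$

Both capacities are at most $t$, so

$$\operatorname{cap}(S)-\operatorname{cap}(S')\le5\beta t^2=\alpha.\tag{13}$$

*Step 4: the substitute protects all of $T$.* Put $\Gamma=G^{w+\kappa\mathbf 1_{S_0}}$ and

$$y=\frac{\Gamma_{Ts}}{\sqrt{\Gamma_{ss}+1/\kappa}},\qquad y'=\frac{\Gamma_{Ts'}}{\sqrt{\Gamma_{s's'}+1/\kappa}}.$$

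These vectors are nonnegative. Let $m$ and $m'$ be their coordinate sums. By the Sherman–Morrison formula,

$$B(S)=B(S_0)+yy^{\mathsf T},\qquad B(S')=B(S_0)+y'y'^{\mathsf T}.$$

Thus (13) says that $m^2\le m'^2+\alpha$. Proposition 1 and $1/\kappa\ge\theta$ give

$$|m'y-my'|\le2d(s,s')/\theta\le\alpha.$$

Fix a unit vector $\xi$, and put $\tau=|\xi^{\mathsf T}y|\le m$ and $\tau'=|\xi^{\mathsf T}y'|\le m'$. If $m'^2<\alpha$, then $\tau^2\le2\alpha$. Otherwise $m\le\sqrt2\,m'$, and

$$m'^2\tau^2\le(m\tau'+\alpha)^2\le m'^2\tau'^2+\alpha m'^2+2\alpha mm'+\alpha^2\le m'^2(\tau'^2+5\alpha).$$

In both cases $\tau^2\le\tau'^2+5\alpha$. Hence $B(S')\succeq B(S)-5\alpha I$.

*Step 5: replacing the whole defense.* At most $b$ substitutions turn $\mathfrak D$ into a defense $\mathfrak D'\subseteq K_0$ with $B(\mathfrak D')\succeq B(\mathfrak D)-5b\alpha I$.

By (10), $\tilde r_{\mathfrak D}\le2$ on $T$. So (11) gives $B(\mathfrak D)\succeq I/(3t)$, and therefore

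$$B(\mathfrak D')\succeq(1-15bt\alpha)B(\mathfrak D)=(1-\delta/12)B(\mathfrak D).$$

Inverting and comparing diagonal entries, we get for $a\in T$

$$1+\tilde r_{\mathfrak D'}(a)\le\frac{1+\tilde r_{\mathfrak D}(a)}{1-\delta/12}\le1+\tilde r_{\mathfrak D}(a)+\frac\delta2.$$

Together with (10), this gives $r_{\mathfrak D'}(a)\le r_{\mathfrak D}(a)+\delta$. $\blacksquare$

### F. Proof of Theorem 5

*Step 1: a rough estimate of the value.* Choose a set $T_0$ of $b$ nodes by farthest-first traversal [16] in the metric $R$. Put

$$\rho_0=\max_v\min_{a\in T_0}R_{va},\qquad\rho=f(\rho_0+1/k).$$

Since $r_{\{s\}}(v)=R_{vs}+1/k$, we have $\Phi^*\le\Phi(T_0)\le\rho$.

For the converse, fix a defense $\mathfrak D$. Some node $v$ has $R_{vs}\ge\rho_0/2$ for all $s\in\mathfrak D$. This is trivial if $\rho_0=0$. Otherwise $T_0$ and a node farthest from it are $b+1$ nodes at pairwise resistance at least $\rho_0$, and one of them will do.

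Recall that $1/r_{\mathfrak D}(v)=\min\{x^{\mathsf T}\bar Lx:x_v=1\}$. Test this with the coordinatewise minimum of the nonnegative minimizers for the singletons $\{s\}$, $s\in\mathfrak D$. Its energy is at most the sum of their energies, so

$$\frac1{r_{\mathfrak D}(v)}\le\sum_{s\in\mathfrak D}\frac1{R_{vs}+1/k}\le\frac{2b}{\rho_0+1/k}.$$

Hence $\Phi^*\le\rho\le2bf\,\Phi^*$.

*Step 2: the kernel.* Put $\varepsilon_1=\varepsilon/4$. Obtain $A$ from Theorem 2 with accuracy $\varepsilon_1$. Obtain $K_0$ from Theorem 4 with $T=A\cup T_0$, the above $\rho$, and $\delta=\varepsilon_1/(2bf^2)$. Then $K=A\cup K_0$ has $(bf/\varepsilon)^{O(1)}$ nodes.

An optimal defense has $r_{\mathfrak D}\le\Phi^*\le\rho$ everywhere. Theorem 4 therefore gives a defense $\mathfrak D'\subseteq K_0$ with

$$\Phi_A(\mathfrak D')\le\Phi^*+f\delta\rho\le(1+\varepsilon_1)\Phi^*.$$

For every defense, $\Phi_A\le\Phi_K\le\Phi\le(1+\varepsilon_1)\Phi_A$.

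Let $(\mathfrak F,\mathfrak D)$ be an equilibrium on $\mathcal G_K$. Kron reduction preserves payoffs, so $P(\mathfrak F,\mathfrak D)=\Phi_K(\mathfrak D)\le\Phi_K(\mathfrak D')$. Consequently,

$$\Phi(\mathfrak D)\le(1+\varepsilon_1)P(\mathfrak F,\mathfrak D)\le(1+\varepsilon_1)^2\Phi_A(\mathfrak D')\le(1+\varepsilon_1)^3\Phi^*\le(1+\varepsilon)\Phi^*.$$

To solve the reduced game, enumerate its at most $|K|^b$ defenses. Each requires one matrix inversion and one sort. $\blacksquare$

### G. Proof of Theorem 6

Under the stated hypothesis, no algorithm decides whether a regular graph $H$ has a clique of size $f$ in time $g(f)|H|^{o(f)}$. This follows from the lower bound for Clique and its parameter-preserving reduction to regular graphs [17, Chs. 13–14].

Let $H$ have degree $\Delta-2$. Add disjoint cliques of size $\Delta+1$ until at least $2f$ nodes have been added and the total number of nodes satisfies $n\ge48f^2\Delta^2$. Call the result $H^+$ and its Laplacian $M$. Then $\|M\|\le2\Delta\le n/2$.

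Let $\mathcal G$ be the complement of $H^+$. It is connected, and $L=nI-M$ on $\mathbf 1^\perp$. For $\xi\perp\mathbf 1$ with $|\xi|^2\le2$,

$$0\le\xi^{\mathsf T}L^\dagger\xi-\frac{|\xi|^2}n-\frac{\xi^{\mathsf T}M\xi}{n^2}\le\frac{16\Delta^2}{n^3}.\tag{14}$$

Let $\partial(\mathfrak D)$ count the edges of $H^+$ that leave a defense $\mathfrak D$. This integer is at least $f(\Delta-2)-f(f-1)$, with equality exactly when $\mathfrak D$ is a clique of $H$. Put

$$\Lambda(\mathfrak D)=\frac1{kf}+\frac{1+1/f}{n}+\frac{\Delta+\partial(\mathfrak D)/f^2}{n^2},\qquad\xi_v=\mathbf e_v-\frac{\mathbf 1_{\mathfrak D}}f.$$

Suppose first that $\mathfrak D$ lies in $H$. Every node $v$ then has $|\xi_v|^2\le1+1/f$ and $\xi_v^{\mathsf T}M\xi_v\le\Delta+\partial(\mathfrak D)/f^2$. Taking $\mu$ uniform in (1) and using (14) gives

$$\Phi(\mathfrak D)/f\le\Lambda(\mathfrak D)+16\Delta^2/n^3.$$

Now let $\mathfrak D$ be arbitrary. At least $f$ added nodes $v$ lie outside it, and each has $\xi_v^{\mathsf T}M\xi_v\ge\Delta+\partial(\mathfrak D)/f^2$. Write $\mu=\mathbf 1_{\mathfrak D}/f+\chi$ in (1). The vector $\chi$ is orthogonal to $\mathbf 1_{\mathfrak D}$ and to $\xi_v$, and $|M\xi_v|\le2\sqrt2\Delta$. By (14), the objective in (1) is at least

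$$\Lambda(\mathfrak D)+\frac{|\chi|^2}n-\frac{4\sqrt2\,\Delta|\chi|}{n^2}\ge\Lambda(\mathfrak D)-\frac{8\Delta^2}{n^3}.$$

So $\Phi(\mathfrak D)/f\ge\Lambda(\mathfrak D)-8\Delta^2/n^3$.

If $H$ has a clique of size $f$, then every defense that is not such a clique satisfies

$$\Phi(\mathfrak D)-\Phi^*\ge f\Big(\frac1{f^2n^2}-\frac{24\Delta^2}{n^3}\Big)\ge\frac1{2fn^2}.$$

Also $\Phi^*\le f(n+1/k)$. With $1/\varepsilon=4f^2n^2(n+1/k)$, every $(1+\varepsilon)$-optimal defense is therefore a clique of $H$. Both $n$ and $1/\varepsilon$ are polynomial in $|H|$, which proves the claim. $\blacksquare$

## VII. Conclusion

For relative position and velocity feedback on undirected graphs, the pure-strategy Stackelberg game reduces, up to a factor $1+\varepsilon$, to a network of size polynomial in the budgets and $1/\varepsilon$. The attacker's list has only $O(bf/\varepsilon^2)$ nodes. Our bound on the defender's candidates has a high degree and would have to be lowered for practical use. It remains open whether polynomial reductions exist for mixed strategies, or with a size independent of the number of attacked nodes.

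## References

[1] M. Pirani, J. A. Taylor and B. Sinopoli, "Attack resilient interconnected second order systems: A game-theoretic approach," arXiv:1905.02922, 2019.

[2] S. Patterson and B. Bamieh, "Leader selection for optimal network coherence," *IEEE CDC*, 2010.

[3] A. Clark, L. Bushnell and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991, 2012.

[5] P. Yalamanchili and A. Bhaskara, "Graph augmentation for minimizing effective resistances using column subset selection," arXiv:2612.12105, 2026.

[6] F. Abbasi et al., "Parameterized approximation schemes for clustering with general norm objectives," *FOCS*, 2023.

[7] R. Bourneuf and M. Pilipczuk, "Bounding ε-scatter dimension via metric sparsity," arXiv:2410.10191, 2024.

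[8] D. Lokshtanov, F. Panolan, M. S. Ramanujan and S. Saurabh, "Lossy kernelization," *STOC*, 2017.

[9] S. Chen, "A property concerning the Hadamard powers of inverse M-matrices," *Linear Algebra Appl.*, vol. 381, 2004.

[10] S. Fomin, "Loop-erased walks and total positivity," *Trans. Amer. Math. Soc.*, vol. 353, 2001.

[11] G. F. Lawler, "Loop-erased random walk," in *Perplexing Problems in Probability*, Birkhäuser, 1999.

[12] V. Madan, M. Singh, U. Tantipongpipat and W. Xie, "Combinatorial algorithms for optimal design," *COLT*, 2019.

[13] P. K. Agarwal, S. Har-Peled and H. Yu, "Robust shape fitting via peeling and grating coresets," *Discrete Comput. Geom.*, vol. 39, 2008.

[14] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[15] V. G. Kulkarni, "Generating random combinatorial objects," *J. Algorithms*, vol. 11, 1990.

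[16] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, vol. 38, 1985.

[17] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.
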